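\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Variation of tangent processes]{Tail estimates for the variation\\ of tangent processes in UMD spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $V$ be a UMD Banach space, let $1\le r<\infty$, and let $W_r$ denote the strong $r$-variation of a path. We prove that the estimate
\[
\P(W_r(N)>t)\lesssim_{p,r,V}\frac{s^p}{t^p}+\P(W_r(M)>s),\qquad s,t>0,
\]
holds for some (equivalently, every) $p\in(0,\infty)$ and all $V$-valued tangent conditionally symmetric processes $M$ and $N$ if and only if $r\le 2$ or $V$ has cotype $r$. The same condition decides whether the variations have comparable Lorentz norms, and whether almost sure finiteness passes from one to the other. For $V=\ell^q$ with $2<q<\infty$ these statements fail precisely when $2<r<q$.
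\end{abstract}
\maketitle

\section{Introduction}

UMD spaces are the Banach spaces in which the size of a martingale is determined by its local characteristics. By definition, $V$ is UMD if there is a constant $\beta\ge1$ such that
\begin{equation}\label{eq:UMD}
\Bigl(\E\Bigl\|\sum_{n=1}^T v_nd_n\Bigr\|^2\Bigr)^{\frac12}\le\beta\Bigl(\E\Bigl\|\sum_{n=1}^Td_n\Bigr\|^2\Bigr)^{\frac12}
\end{equation}
for all finite martingale difference sequences $(d_n)$ in $L^2(\Omega;V)$ and all signs $v_n=\pm1$. In such a space two martingales that are tangent, i.e.\ have the same local characteristics, have maximal functions with comparable $L^p$ norms, $1<p<\infty$. This is due to Hitczenko and McConnell in discrete time (see \cite{Hit,McC,HNVW1}) and to Yaroslavtsev \cite{Yar} in continuous time. Recently Bod\'o and Yaroslavtsev \cite{BY}, extending a scalar inequality of de la Pe\~na \cite{dlP}, proved that for any fixed $p\in(0,\infty)$ the UMD property is equivalent to the estimate
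\begin{equation}\label{eq:BY}
\P(N^*>t)\lesssim_{p,V}\frac{s^p}{t^p}+\P(M^*>s),\qquad s,t>0,
\end{equation}
for tangent conditionally symmetric processes. Here $M^*:=\sup_{t\ge0}\|M_t\|$.

We ask whether the local characteristics also determine how much the paths oscillate. The usual measure of oscillation is the strong $r$-variation
\[
W_r(M):=\sup_{0\le t_0<\dots<t_n}\Bigl(\sum_{i=1}^n\|M_{t_i}-M_{t_{i-1}}\|^r\Bigr)^{\frac1r},\qquad 1\le r<\infty,
\]
and the maximal function corresponds to $r=\infty$. For some exponents the answer is classical, because $W_r$ can be replaced by something simpler. For a real discrete martingale $f$, L\'epingle \cite{Lep} (see also \cite{Bre}) showed that $\E W_r(f)^r$ is comparable to $\sum_n\E|f_n-f_{n-1}|^r$ if $r<2$ and to $\E(f^*)^r$ if $r>2$. Pisier and Xu \cite{PX} extended these two statements to spaces of martingale type greater than $r$ and of martingale cotype less than $r$, respectively; see \cite{MSZ} for the related jump inequalities. No such reduction is available between the type and the cotype. For $r=2$ there is none even on the real line: $W_2^2$ grows like $2n\log\log n$ along a simple random walk \cite{LL}.

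Our main result, Theorem \ref{thm:main}, answers the question for every UMD space $V$ and every $r\in[1,\infty)$. The estimate
\begin{equation}\label{eq:tail}
\P(W_r(N)>t)\lesssim_{p,r,V}\frac{s^p}{t^p}+\P(W_r(M)>s),\qquad s,t>0,
\end{equation}
holds for all $V$-valued tangent conditionally symmetric processes if and only if
\begin{equation}\label{eq:cond}
r\le2\qquad\text{or}\qquad V\text{ has cotype }r.
\end{equation}

First, for $r\le2$ nothing beyond UMD is needed, whatever the type of $V$. To our knowledge the case $r=2$ is new already for $V=\mathbb R$. The proof uses the variation of $M$ as a clock. In this clock $M$ is H\"older continuous, and we show that so is $N$, up to errors that are summable over all scales. For $r=2$ the summability is borderline, and it comes from a Littlewood--Paley type estimate for the covariances.

Second, for $r>2$ the estimate forces cotype $r$. Thus the set of admissible exponents need not be an interval. For example, \eqref{eq:tail} holds in $\ell^4$ for $r=2$ and for $r=4$, but there are $\ell^4$-valued tangent conditionally symmetric processes with $W_3(M)\le1$ and $W_3(N)=\infty$ almost surely. The sufficiency of cotype $r$ follows, as in the classical range, from a bound of L\'epingle type. We include a proof of that bound because the counterexample uses its dependence on the cotype constant.

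Finally, for UMD spaces \eqref{eq:cond} is also equivalent to the Lorentz norm estimates $\|W_r(N)\|_{p,q}\lesssim\|W_r(M)\|_{p,q}$, where $0<p<\infty$ and $0<q\le\infty$.

\section{Conditionally symmetric processes and their variation}

Banach spaces are real, processes are strongly measurable and start at zero, and continuous-time filtrations satisfy the usual conditions, with $\mathcal F_\infty:=\bigvee_t\mathcal F_t$. We write $x\lesssim_Ay$ if $x\le cy$ with $c$ depending only on $A$. Inside proofs the dependence on $r$ and $V$ is suppressed.

For an adapted c\`adl\`ag process $M$ in $V$ let $\nu^M$ be the compensator of its jump measure (see \cite{JS,Yar}), and put
\[
M^{(k)}_t:=\sum_{s\le t}\Delta M_s\one_{\|\Delta M_s\|\ge1/k},\qquad k\ge1.
\]
We call $M$ \emph{conditionally symmetric} if $\nu^M$ is invariant under $x\mapsto-x$ and $M-M^{(k)}$ converges, uniformly on compacts in probability, to a continuous local martingale $M^c$. Two such processes are \emph{tangent} if $\nu^M=\nu^N$ and $[\langle M^c,x^*\rangle]=[\langle N^c,x^*\rangle]$ for all $x^*\in V^*$. These definitions are equivalent to those of \cite{BY}. Discrete processes $f$, $g$ with differences $d_n$, $e_n$ are a special case: tangency then means that $d_n$ and $e_n$ have the same conditional law given $\mathcal F_{n-1}$, and conditional symmetry means that this law is symmetric.

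A pair remains tangent and conditionally symmetric if we stop it, if we delete all jumps of norm greater than a given constant, or if we restart it at a stopping time $S$ under $\P(\,\cdot\,|S<\infty)$. A conditionally symmetric process with bounded jumps is a local martingale. By \cite[Theorem 13]{BY}, tangent conditionally symmetric processes in a UMD space satisfy
\begin{equation}\label{eq:max}
\E(N^*)^p\lesssim_{p,V}\E(M^*)^p,\qquad 0<p<\infty.
\end{equation}

We write $W_r(x;J)$ for the variation of a path $x$ over an interval $J$. It is a seminorm in $x$, lower semicontinuous under pointwise convergence. With respect to adjacent closed intervals $W_r$ is subadditive and $W_r^r$ is superadditive. If a discrete path $x'$ is obtained from $x$ by splitting the $n$-th step into steps whose norms add up to $\ell_n$, then
\begin{equation}\label{eq:split}
W_r(x)\le W_r(x')\le W_r(x)+4\Bigl(\sum_n\ell_n^r\Bigr)^{\frac1r}.
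\end{equation}
Indeed, let $x$ make each step at the end of the corresponding block. Then $x'-x$ vanishes at the ends of the blocks and has total variation at most $2\ell_n$ on the $n$-th block.

Throughout, $(\eps_n)$ are independent Rademacher variables. For a subspace $F\subset V$ and $r\geq 2$ let $c_r(F)\le\infty$ be the least constant such that
\[
\Bigl(\sum_i\|x_i\|^r\Bigr)^{\frac1r}\le c_r(F)\Bigl(\E\Bigl\|\sum_i\eps_ix_i\Bigr\|^2\Bigr)^{\frac12}
\]
for all finite sequences in $F$. Cotype $r$ means that $c_r(V)<\infty$. A UMD space has type $p$ for some $p>1$ and has finite cotype, so that Rademacher and Gaussian sums in it have comparable moments (see \cite{HNVW1,HNVW2}). By Pisier's theorem \cite{Pis} it also has an equivalent norm satisfying, for some $q\in[2,\infty)$ and $c>0$,
\begin{equation}\label{eq:convex}
2\Bigl\|\frac{x+y}2\Bigr\|^q+c\|x-y\|^q\le\|x\|^q+\|y\|^q,\qquad x,y\in V.
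\end{equation}

\section{Good-$\lambda$ inequalities}

All our estimates reduce to the following weak property: there is $D>0$ such that for all $V$-valued tangent conditionally symmetric processes
\begin{equation}\label{eq:weak}
W_r(M)\le1\text{ a.s.}\quad\Longrightarrow\quad\P(W_r(N)>D)\le\tfrac12.
\end{equation}
The reduction follows Burkholder's method \cite{Bur}, which is applied to maximal functions in \cite{BY}.

\begin{proposition}\label{prop:goodlambda}
Let $V$ be a Banach space, let $1\le r<\infty$, and assume \eqref{eq:weak}. Then all $V$-valued tangent conditionally symmetric processes satisfy
\begin{equation}\label{eq:goodlambda}
\P\bigl(W_r(N)>\lambda+k(2D+1)s\bigr)\le2^{-k}\P(W_r(N)>\lambda)+3\P(W_r(M)>s)
\end{equation}
for all $\lambda\ge0$, $s>0$ and integers $k\ge1$.
\end{proposition}

\begin{proof}
By scaling we may take $s=1$. Let $M'$, $N'$ be obtained by deleting the jumps of norm greater than $1$, and let $\tau_0$ be the time of the first such jump of $M$. As $\nu^M=\nu^N$, the expected number of such jumps of $N$ up to time $\tau_0$ is $\P(\tau_0<\infty)$. Since $\{\tau_0<\infty\}\subset\{W_r(M)>1\}$, the event $G:=\{W_r(M)>1\}\cup\{N\ne N'\}$ satisfies $\P(G)\le2\P(W_r(M)>1)$.

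Stop $M'$ and $N'$ at $\inf\{t:W_r(M';[0,t])>1\}$, and call the results $\widehat M$ and $\widehat N$. Then $W_r(\widehat M)\le2$, and $\widehat N=N$ off $G$. For $u\ge0$ let $S:=\inf\{t:W_r(\widehat N;[0,t])>u\}$. We have $\{S<\infty\}=\{W_r(\widehat N)>u\}$ and $W_r(\widehat N;[0,S])\le u+1$. Applying \eqref{eq:weak} to the pair $(\widehat M/2,\widehat N/2)$ restarted at $S$, we obtain
\[
\P(W_r(\widehat N)>u+1+2D)\le\tfrac12\P(W_r(\widehat N)>u).
\]
Iterate this $k$ times from $u=\lambda$. Replacing $\widehat N$ by $N$ on both sides costs at most $(1+2^{-k})\P(G)$, which gives \eqref{eq:goodlambda}.
\end{proof}

\section{Transforms of Rademacher martingales}\label{sec:Rad}

In this section and the next, $V$ is a UMD space and the probability space is finite, with a filtration $(\mathcal G_n)_{n=0}^T$. We consider
\begin{equation}\label{eq:fg}
f_n=\sum_{k=1}^n\eps_k\phi_k,\qquad g_n=\sum_{k=1}^nv_k\eps_k\phi_k,
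\end{equation}
where $\eps_k$ is $\mathcal G_k$-measurable and independent of $\mathcal G_{k-1}$, the vector $\phi_k$ is $\mathcal G_{k-1}$-measurable, and $v_k=\pm1$ is deterministic. We call $f$ a \emph{Rademacher martingale}. Any conditionally symmetric sequence $(d_k)$ on a finite space takes this form after an enlargement: choose $(\eps_k)$ independent of everything, put $\phi_k:=\eps_kd_k$, and let $\mathcal G_k$ be generated by $\mathcal F_k$, $\eps_1,\dots,\eps_k$ and $\phi_{k+1}$.

For $B\subset\{1,\dots,T\}$ define, pointwise on $\Omega$,
\begin{align*}
\rho(B)&:=\Bigl(2^{-T}\sum_{w\in\{-1,1\}^T}\Bigl\|\sum_{n\in B}w_n\phi_n\Bigr\|^2\Bigr)^{\frac12},\\
\sigma(B)&:=\sup_{\|x^*\|\le1}\Bigl(\sum_{n\in B}\langle\phi_n,x^*\rangle^2\Bigr)^{\frac12}=\sup_{\sum\theta_n^2\le1}\Bigl\|\sum_{n\in B}\theta_n\phi_n\Bigr\|.
\end{align*}
Note that $\sigma(B)\le\rho(B)$. We write $\rho$ and $\sigma$ when $B=\{1,\dots,T\}$.

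The first lemma says that \eqref{eq:UMD} survives conditioning on an arbitrary event, with an error governed by $\sigma$. Controlling the drift of a conditioned process by an entropy is an idea of F\"ollmer; see \cite{Leh} for its use in Gaussian inequalities.

\begin{lemma}\label{lem:cond}
Let $\P(G)>0$ and $\Q:=\P(\,\cdot\,|G)$. Then
\[
\|g^*\|_{L^2(\Q)}\le2\beta\min\bigl\{\|f_T\|_{L^2(\Q;V)},\|\rho\|_{L^2(\Q)}\bigr\}+17\beta\int_0^\infty h(t)\ud t,
\]
where $h(t):=\sqrt{\log(1+\P(\sigma>t)/\P(G))}$.
\end{lemma}

\begin{proof}
Put $\theta_n:=\E_\Q(\eps_n|\mathcal G_{n-1})$, with $\theta_n=0$ on $\Q$-null atoms. For $k\in\mathbb Z$ consider the predictable set $H_k:=\{n:2^k<\sigma(\{1,\dots,n\})\le2^{k+1}\}$ and
\[
Z_k:=\exp\sum_{n\in H_k}\bigl(\theta_n\eps_n-\theta_n^2/2\bigr).
\]
Since $\cosh x\le e^{x^2/2}$, we have $\E Z_k\le1$. As $Z_k=1$ on $\{\sigma\le2^k\}$, this gives $\E Z_k\one_{\sigma>2^k}\le\P(\sigma>2^k)$, and so $\E_\Q Z_k\le1+\P(\sigma>2^k)/\P(G)$. By Jensen's inequality
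\[
\tfrac12\E_\Q\sum_{n\in H_k}\theta_n^2=\E_\Q\log Z_k\le h(2^k)^2.
\]
All partial sums of $\sum_n\theta_n\phi_n$ and of $\sum_nv_n\theta_n\phi_n$ are bounded in norm by
\[
\Theta:=\sum_k2^{k+1}\Bigl(\sum_{n\in H_k}\theta_n^2\Bigr)^{\frac12},\qquad\text{and}\qquad\|\Theta\|_{L^2(\Q)}\le4\sqrt2\int_0^\infty h(t)\ud t
\]
because $h$ is nonincreasing. Under $\Q$ the variables $(\eps_n-\theta_n)\phi_n$ are martingale differences. Hence Doob's inequality and \eqref{eq:UMD} yield
\[
\|g^*\|_{L^2(\Q)}\le2\beta\|f_T\|_{L^2(\Q;V)}+(2\beta+1)\|\Theta\|_{L^2(\Q)}.
\]
This is the first bound. It remains true with $\sum_nw_n\eps_n\phi_n$ in place of $f_T$, for any deterministic signs $w$. By averaging, for some $w$ the $L^2(\Q;V)$ norm of this sum is at most $\|\rho\|_{L^2(\Q)}$.
\end{proof}

\begin{corollary}\label{cor:onescale}
Let $r\ge1$, $K>r+1$ and $L>0$. There is $y=y(\beta,r,K,L)\ge1$ with the following property. If $\|f_T\|\le2$ a.s.\ or $\rho\le2$ a.s., then
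\[
\E(g^*-y)_+^r\le r\bigl(e^{-L/s}+\E\sigma^K\one_{\sigma^2>2s}\bigr),\qquad s\in[0,1],
\]
where $e^{-L/0}:=0$.
\end{corollary}

\begin{proof}
Denote the expression in brackets by $\eta$. If $\eta=0$, then $g=0$. Otherwise suppose that $u\ge1$ and that $G:=\{g^*>u\}$ has probability greater than $\eta u^{-r-1}$. The ratio $\P(\sigma>t)/\P(G)$ is at most $u^{r+1}e^{L/s}$ for $0<t\le\sqrt{2s}$, and at most $u^{r+1}t^{-K}$ for $t>\sqrt{2s}$. By Lemma \ref{lem:cond},
\[
u\le4\beta+17\beta\Bigl(\sqrt{2L+2\log(2u^{r+1})}+u^{\frac{r+1}K}\int_0^\infty\sqrt{\log(1+t^{-K})}\ud t\Bigr).
\]
The integral is finite as $K>2$, and the right-hand side is $o(u)$. Thus $u\le y$ for a suitable $y$. Consequently $\P(g^*>u)\le\eta u^{-r-1}$ for all $u>y$, and it remains to integrate.
\end{proof}

We will apply this on all scales at once. A \emph{clock} is an adapted sequence with $A_0=0$ and $A_n-A_{n-1}\ge\|\phi_n\|^r$. Let $\mathcal D$ be the family of dyadic intervals $[j2^k,(j+1)2^k)$, $j,k\in\mathbb Z$. Sums over $\ell$ will run over the integer powers of $2$. For $I\in\mathcal D$ put
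\[
B_I:=\{n:A_{n-1}\in I,\ \|\phi_n\|^r\le|I|\},\qquad\phi_n^I:=|I|^{-1/r}\phi_n\one_{n\in B_I}.
\]
The sequence $(\phi^I_n)$ is predictable and bounded by $1$. We denote the associated objects by $f^I$, $g^I$, $\rho_I$ and $\sigma_I$. If the set $\{n:A_{n-1}\in I\}$ is nonempty, it is an interval of integers $(a,b]$ with $A_{b-1}-A_a<|I|$, and $B_I$ is $(a,b]$ or $(a,b-1]$. Treating the last step separately, we see that $\sum_n\|\phi_n^I\|^r\le2$, and that
\begin{equation}\label{eq:holder}
\begin{aligned}
(f^I)^*&\le2&&\text{if }\|f_n-f_m\|^r\le A_n-A_m\text{ for all }m<n,\\
\rho_I&\le2&&\text{if }\rho((m,n])^r\le A_n-A_m\text{ for all }m<n.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:blocks}
For every clock and every $y>0$,
\[
W_r(g)^r\lesssim_ry^rA_T+\sum_{I\in\mathcal D}|I|\bigl((g^I)^*-y\bigr)_+^r.
\]
\end{lemma}

\begin{proof}
Fix a partition of $\{1,\dots,T\}$ into intervals, and let $(m,n]$ be one of them. If $A_n=A_m$, then $g_n=g_m$. Otherwise choose $\ell$ with $\ell/2<A_n-A_m\le\ell$. At most two dyadic intervals $I$ of length $\ell$ meet $[A_m,A_n)$, and their sets $B_I$ contain all $k\in(m,n]$ with $\phi_k\ne0$. Summing over these $I$, we get
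\[
\|g_n-g_m\|^r\le\ell\Bigl(2\sum_I(g^I)^*\Bigr)^r\lesssim_ry^r(A_n-A_m)+\sum_I|I|\bigl((g^I)^*-y\bigr)_+^r.
\]
A given $I$ meets at most three disjoint intervals of length greater than $|I|/2$, so it is used at most three times.
\end{proof}

\begin{proposition}\label{prop:noncritical}
Let $V$ be a UMD space, and let $f$, $g$ be as in \eqref{eq:fg}.
\begin{enumerate}[\rm(a)]
\item If $1\le r<2$, then $\E W_r(g)^r\lesssim_{r,V}\E W_r(f)^r$.
\item If $2<r<\infty$ and $f$ takes values in a subspace $F$ of cotype $r$, then $\E W_r(f)^r\lesssim_{r,V}c_r(F)^r\,\E\rho^r$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a clock satisfying one of the conditions in \eqref{eq:holder} and for $K>r+1$, Lemma \ref{lem:blocks} and Corollary \ref{cor:onescale} with $s=0$ give
\begin{equation}\label{eq:sumsigma}
\E W_r(g)^r\lesssim\E A_T+\E\sum_{I}|I|\sigma_I^K.
\end{equation}

(a) Take $A_n:=W_r(f;[0,n])^r$ and $K=4$. Since $\sigma_I^2\le\sum_n\|\phi_n^I\|^2\le2$ and $r<2$,
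\[
\sum_I|I|\sigma_I^4\le2\sum_n\sum_{\ell\ge\|\phi_n\|^r}\ell^{1-2/r}\|\phi_n\|^2\lesssim\sum_n\|\phi_n\|^r\le A_T.
\]

(b) Take $g=f$ and $K=r+2$. Let $A_n$ be the maximum of $\sum_J\rho(J)^r$ over the partitions of $\{1,\dots,n\}$ into intervals $J$. Applying the cotype inequality to the vectors $\sum_{n\in J}w_n\phi_n$, averaging over $w$, and using the Kahane--Khintchine inequality, we get $A_T\lesssim c_r(F)^r\rho^r$. We prove the same pointwise bound for the last sum in \eqref{eq:sumsigma}, by an argument familiar from the theory of $(r,2)$-summing operators (cf.\ \cite{Kon}).

Define $\Phi:\ell^2_T\to F$ by $\Phi\theta:=\sum_n\theta_n\phi_n$. For $m\le T$ let $\mu_m$ be the maximum of $\min_{i\le m}\|\Phi h_i\|$ over the orthonormal systems $h_1,\dots,h_m$. The sets $B_I$ with $|I|=\ell$ are disjoint, so the $m$-th largest of the numbers $\sigma(B_I)$ is at most $\mu_m$. As $\sigma_I\le\rho_I\le2$,
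\[
\sum_I|I|\sigma_I^K\le\sum_m\sum_\ell\ell\min\{\mu_m\ell^{-1/r},2\}^K\lesssim\sum_m\mu_m^r.
\]
Choose an orthonormal basis $(e_k)$ of $\ell^2_T$ successively, so that $\alpha_k:=\|\Phi e_k\|$ is the norm of $\Phi$ on $\{e_1,\dots,e_{k-1}\}^\perp$. Gaussian sums do not depend on the choice of the orthonormal basis, so cotype gives $\sum_k\alpha_k^r\lesssim c_r(F)^r\rho^r$. Let $P_j$ be the orthogonal projection onto the span of $\{e_k:2^j\le k<2^{j+1}\}$. If $2^n\le m<2^{n+1}$ and $h_1,\dots,h_m$ are orthonormal, then
\[
\|\Phi h_i\|\le\sum_{0\le j<n}\alpha_{2^j}\|P_jh_i\|+\alpha_{2^n}\qquad\text{and}\qquad\sum_i\|P_jh_i\|^2\le2^j.
\]
Taking the quadratic mean over $i$ gives $\mu_m\le\sum_{j=0}^n2^{(j-n)/2}\alpha_{2^j}$. Since $r>2$, Young's convolution inequality yields
\[
\sum_m\mu_m^r\le\sum_n\Bigl(\sum_{j=0}^n2^{(j-n)(\frac12-\frac1r)}\,2^{\frac jr}\alpha_{2^j}\Bigr)^r\lesssim\sum_j2^j\alpha_{2^j}^r\le2\sum_k\alpha_k^r.\qedhere
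\]
\end{proof}

\section{The critical exponent $r=2$}

For $r=2$ the last sum in \eqref{eq:sumsigma} is too large, already for a simple random walk. We will instead predict the covariance on $I$ by the covariance on its left neighbour $I^-:=I-|I|$. The next lemma shows that the prediction errors are summable.

For a quadratic form $S$ on $V^*$ write $\|S\|:=\sup_{\|x^*\|\le1}|S(x^*)|$. This norm is in general far from uniformly convex, so martingale cotype does not apply to it. We use instead the passage from a mistake bound to a small family of predictors, which comes from online learning \cite{BPS,RST}.

\begin{lemma}\label{lem:LP}
Let $V$ be a UMD space. There is $K=K(V)\ge2$ such that for every $a>0$ and every step function $u:\mathbb R\to V$ with $\|u\|\le\one_{[0,a)}$ the forms $S_I(x^*):=|I|^{-1}\int_I\langle u(t),x^*\rangle^2\ud t$ satisfy
\[
\sum_{I\in\mathcal D}|I|\,\|S_I-S_{I^-}\|^K\lesssim_Va.
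\]
\end{lemma}

\begin{proof}
After renorming we may assume \eqref{eq:convex}, and we take $K:=q+4$. We may also assume that $a$ is a power of $2$ and then, by scaling, that $a=1$.

\emph{Step 1.} Regard $[0,1)$ as a probability space with its dyadic filtration and the Rademacher functions $\eps_n$. Let $S_n$ be equal to $S_I$ on each dyadic $I$ of length $2^{-n}$. Then $S_n-S_{n-1}=\eps_nD_n$ with $D_n$ predictable. Fix $\eta\in(0,1]$, call $n$ \emph{marked} if $\|D_n\|>8\eta$, and let $\mathcal N$ be the number of marked indices. We claim that
\begin{equation}\label{eq:marked}
\E\mathcal N\lesssim\eta^{-q-3}.
\end{equation}
For marked $n$ choose, predictably, $\|x_n^*\|\le1$ and $w_n=\pm1$ with $w_nD_n(x_n^*)>8\eta$. Let $h\geq1$ be an integer, and let $n_1<n_2<\dots$ be the first $\min\{\mathcal N,h\}$ marked indices. The conditional expectation of $\eps_n\langle u,x_n^*\rangle^2$ given $\eps_1,\dots,\eps_{n-1}$ is $D_n(x_n^*)$. Therefore
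\begin{equation}\label{eq:gain}
8\eta h\,\P(\mathcal N\ge h)\le\E\sum_iw_{n_i}\eps_{n_i}\langle u,x_{n_i}^*\rangle^2.
\end{equation}

To each $\pi\in\{-1,0,1\}^h$ we attach closed convex sets $C_i$ and their elements $z_i^\pi$ of least norm, with $z_i^\pi:=0$ if $C_i$ is empty. Let $C_1$ be the unit ball. Put $C_{i+1}:=C_i$ if $\pi_i=0$, and otherwise
\[
C_{i+1}:=\{z\in C_i:\pi_i\langle z-z_i^\pi,x_{n_i}^*\rangle\ge\eta\}.
\]
For fixed $\pi$ the sum $X^\pi:=\sum_iw_{n_i}\eps_{n_i}\langle z_i^\pi,x_{n_i}^*\rangle^2$ has at most $h$ terms, with predictable coefficients bounded by $1$. Thus $\E e^{\lambda X^\pi}\le e^{\lambda^2h/2}$ for all $\lambda\in\mathbb R$.

For a given point $t$ choose $\pi$ recursively. Let $\pi_i=0$ if $|\langle u(t)-z_i^\pi,x_{n_i}^*\rangle|\le\eta$, and let $\pi_i$ be the sign of this pairing otherwise. Then $u(t)\in C_i$ for all $i$. If $\pi_i\ne0$, then $\|z_{i+1}^\pi-z_i^\pi\|\ge\eta$. The midpoint of these two vectors lies in $C_i$, so \eqref{eq:convex} gives $\|z_{i+1}^\pi\|^q\ge\|z_i^\pi\|^q+c\eta^q$. Hence $\pi$ has at most $m:=\lceil c^{-1}\eta^{-q}\rceil$ nonzero entries, and at the point $t$ the sum in \eqref{eq:gain} is at most $X^\pi+2\eta h+m$.

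There are at most $(2h+1)^m$ sequences $\pi$ with at most $m$ nonzero entries. By the standard bound for a maximum of subgaussian variables, the right-hand side of \eqref{eq:gain} is at most
\[
\sqrt{2hm\log(2h+1)}+2\eta h+m.
\]
For $h=\lceil C\eta^{-q-3}\rceil$ with $C=C(c,q)$ large this does not exceed $4\eta h$, so $\P(\mathcal N\ge h)\le1/2$. The same argument applies inside every dyadic subinterval. Restarting after each group of $h$ marked indices gives $\P(\mathcal N\ge jh)\le2^{-j}$, and \eqref{eq:marked} follows.

\emph{Step 2.} Summing \eqref{eq:marked} over $\eta=2^{-j}$ gives $\E\sum_n\|D_n\|^K\lesssim1$. Let $\Delta_J$ be the norm of the difference between $S_J$ and the form attached to the dyadic parent of $J$. We have just bounded $\sum_{J\subsetneq[0,1)}|J|\Delta_J^K$. The remaining $J$ with $\Delta_J\ne0$ have length at least $1$, there are at most two of each length, and they satisfy $\Delta_J\le1/|J|$. Hence $\sum_{J\in\mathcal D}|J|\Delta_J^K\lesssim1$.

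Now follow the ancestors of $I$ and of $I^-$ until they coincide. If they never do, use that $\|S_J\|\to0$ as $|J|\to\infty$. In both cases $\|S_I-S_{I^-}\|$ is at most the sum of $\Delta_J$ over those $J$ with $|J|=2^k|I|$, $k\ge0$, which have $\inf I$ as an endpoint. For given $J$ and $k$ there are two such $I$. By Minkowski's inequality
\[
\Bigl(\sum_I|I|\,\|S_I-S_{I^-}\|^K\Bigr)^{\frac1K}\le2\sum_{k\ge0}2^{-\frac kK}\Bigl(\sum_J|J|\Delta_J^K\Bigr)^{\frac1K}\lesssim1.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:critical}
Let $V$ be a UMD space, and let $f$, $g$ be as in \eqref{eq:fg}. Then $\E W_2(g)^2\lesssim_V\E W_2(f)^2$.
\end{proposition}

\begin{proof}
We use the clock $A_n:=W_2(f;[0,n])^2$, so that $(f^I)^*\le2$ for all $I$. Put $u:=\phi_n/\sqrt{A_n-A_{n-1}}$ on $[A_{n-1},A_n)$ and $u:=0$ outside $[0,A_T)$. Let $S_I$ and $K$ be as in Lemma \ref{lem:LP}, and define
\[
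R_I(x^*):=\sum_n\langle\phi_n^I,x^*\rangle^2,\qquad\delta_I:=\|R_I-S_{I^-}\|,\qquad\kappa_I:=\sum_n\|\phi_n^I\|^4.
\]
Call $I$ \emph{active} if the set $\{n:A_{n-1}\in I\}=(a,b]$ is nonempty. Otherwise $g^I=0$. We claim that for some $y=y(V)$
\begin{equation}\label{eq:claim}
\E\bigl((g^I)^*-y\bigr)_+^2\lesssim\E\one_{I\text{ active}}\,(\delta_I^K+\kappa_I),\qquad I\in\mathcal D.
\end{equation}

The event that $I$ is active with $a=k$ belongs to $\mathcal G_k$, and on this event $S_{I^-}$ is $\mathcal G_k$-measurable. To prove \eqref{eq:claim} we condition on an atom of $\mathcal G_k$ in this event. Then $S_{I^-}$ is deterministic, and we put $s:=\|S_{I^-}\|\in[0,1]$. Since $\|R_I\|=\sigma_I^2$, the inequality $\sigma_I^2>2s$ implies $\sigma_I^2\le2\delta_I$. Corollary \ref{cor:onescale}, with exponent $2K$ and $L=49$, gives
\begin{equation}\label{eq:upper}
\E\bigl((g^I)^*-y\bigr)_+^2\lesssim e^{-49/s}+\E\delta_I^K.
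\end{equation}

It remains to bound $e^{-49/s}$ when $s>0$. The idea is that $f^I$ is bounded, which would be impossible if its steps were always tiny and its covariance always close to $S_{I^-}$. Choose $\|x^*\|\le1$ with $S_{I^-}(x^*)=s$, put $\lambda:=24/s$, and let
\[
Z_n:=\exp\Bigl(\lambda\langle f_n^I,x^*\rangle-\frac{\lambda^2}4\sum_{j\le n}\langle\phi_j^I,x^*\rangle^2\Bigr)\le e^{2\lambda}.
\]
From $e^{-x^2/4}\cosh x\ge1-x^4/8$ we get $\E Z_T\ge1-e^{2\lambda}\lambda^4\E\kappa_I$. On the other hand, if $\delta_I\le s/2$, then $R_I(x^*)\ge s/2$ and $Z_T\le e^{2\lambda-\lambda^2s/8}=e^{-24/s}\le1/2$. So $\E Z_T\le1/2+e^{2\lambda}\P(\delta_I>s/2)$. Comparing the two bounds, we obtain
\[
\tfrac12e^{-48/s}\le(2/s)^K\,\E\delta_I^K+(24/s)^4\,\E\kappa_I.
\]
Multiplication by $e^{-1/s}$ absorbs the powers of $s$. Together with \eqref{eq:upper} this proves \eqref{eq:claim}.

By Lemma \ref{lem:blocks} it now suffices to show the pointwise bound
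\begin{equation}\label{eq:packing}
\sum_{I\text{ active}}|I|(\delta_I^K+\kappa_I)\lesssim A_T.
\end{equation}
First, $\sum_I|I|\kappa_I=\sum_n\sum_{\ell\ge\|\phi_n\|^2}\|\phi_n\|^4/\ell\le2\sum_n\|\phi_n\|^2\le2A_T$. Next, let $I$ be active. The steps $a<n<b$ contribute equally to $R_I$ and $S_I$, and the steps $n<a$ and $n>b$ contribute to neither. Hence, with $\phi_0:=0$,
\[
\|R_I-S_I\|\le\min\{\|\phi_a\|^2/|I|,1\}+\min\{\|\phi_b\|^2/|I|,1\}.
\]
Among the active intervals of a given length, each $n$ occurs at most once as $a$ and at most once as $b$. Therefore
\[
\sum_{I\text{ active}}|I|\,\|R_I-S_I\|^K\lesssim\sum_n\sum_\ell\ell\min\{\|\phi_n\|^2/\ell,1\}^K\lesssim\sum_n\|\phi_n\|^2\le A_T.
\]
As $\delta_I\le\|R_I-S_I\|+\|S_I-S_{I^-}\|$, Lemma \ref{lem:LP} completes the proof of \eqref{eq:packing}.
\end{proof}

\section{Spaces without cotype $r$}

The counterexample is built from two independent copies $X$ and $Y$ of a random walk. Between their steps we insert small, rapidly oscillating paths, in amounts dictated by the variation of $X$. The inserted paths hide the oscillations of $X$, but not the unusually large increments of $Y$. This yields a fixed gain, and the operation can be repeated.

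\begin{proposition}\label{prop:counter}
Let $2<r<\infty$, and let $V$ be a UMD space without cotype $r$. Then $\E W_r(g)^r$ is unbounded over the pairs $(f,g)$ of $V$-valued tangent conditionally symmetric finite sequences on finite probability spaces with $W_r(f)\le1$.
\end{proposition}

\begin{proof}
Let $R(\delta)$ be the supremum of $\E W_r(g)^r$ over those pairs which in addition satisfy $f^*\le\delta$, and let $R:=\inf_{\delta>0}R(\delta)=\lim_{\delta\downarrow0}R(\delta)$. We assume that $R<\infty$ and derive a contradiction. Fix $\delta\in(0,1)$.

\emph{Step 1: the random walks.} Let $\kappa>0$, and let $F\subset V$ be finite-dimensional. Choose $x_1,\dots,x_n\in F$ with
\[
\sum_i\|x_i\|^r=\kappa,\qquad c_r(F)\Bigl(\E\Bigl\|\sum_i\eps_ix_i\Bigr\|^2\Bigr)^{\frac12}\le2\kappa^{1/r}.
\]
Let $X$ be the walk with $m:=nh$ independent symmetric steps which makes $h$ steps $\pm x_1/\sqrt h$, then $h$ steps $\pm x_2/\sqrt h$, and so on. Comparison with Gaussian sums shows that for this walk $\rho\lesssim\kappa^{1/r}/c_r(F)$, uniformly in $h$. By Proposition \ref{prop:noncritical}(b), $\E W_r(X)^r\lesssim\kappa$. We fix $\kappa=\kappa(r,V)$ so that $\P(W_r(X)>1)\le1/4$, and we put
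\[
\eta:=\tfrac14\E(\kappa|\gamma|^r-R)_+>0,
\]
where $\gamma$ is a standard Gaussian variable. Note that $\eta$ does not depend on $\delta$.

Since $V$ fails cotype $r$, we can take $c_r(F)$ so large that $\P(X^*>\delta)\le1/4$, by Doob's inequality. Then $G:=\{W_r(X)\le1,\ X^*\le\delta\}$ has probability at least $1/2$. Using $r>2$ and the central limit theorem, we finally take $h$ so large that
\begin{equation}\label{eq:h}
\sum_k\|\Delta X_k\|^r=\kappa h^{1-r/2}\le\delta^r\qquad\text{and}\qquad\E(\kappa|\xi|^r-R)_+\ge2\eta,
\end{equation}
where $\xi:=h^{-1/2}(\eps_1+\dots+\eps_h)$. Let $Y$ be an independent copy of $X$.

\emph{Step 2: the insertion.} Let $\tau$ be the first $k$ with $W_r(X;[0,k])>1$ or $\|X_k\|>\delta$, and let $\tau:=m$ if there is none. Define adapted nonnegative weights with sum $1$ by
\[
a_k:=W_r(X;[0,k])^r-W_r(X;[0,k-1])^r\quad(1\le k<\tau),\qquad a_\tau:=1-\sum_{k<\tau}a_k,
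\]
and $a_k:=0$ for $k>\tau$. Choose a pair with $W_r(f)\le1$, $f^*\le\delta/(2m^2)$ and $\E W_r(g)^r\ge R-\delta$. The new pair $(f',g')$ runs as follows. For $k=1,\dots,m$ it makes the \emph{outer step} $\one_{k\le\tau}(\Delta X_k,\Delta Y_k)$, and then follows an independent copy of $(f,g)$ multiplied by $a_k^{1/r}$. This pair is tangent and conditionally symmetric, and $(f')^*\le3\delta$.

We claim that $W_r(f')\le1+2\delta$. The path is constant after the $\tau$-th copy, so consider a partition of the time up to the end of that copy. The intervals lying inside the $k$-th copy contribute at most $a_k$ in total to the sum of $r$-th powers. Any other interval contains outer steps $k_1,\dots,k_2$, and hence covers the copies $k_1,\dots,k_2-1$ entirely. By superadditivity of $W_r(X;\cdot)^r$, the increment of $f'$ over it has norm at most
\[
(a_{k_1}+\dots+a_{k_2-1})^{1/r}+\|\Delta X_{k_2}\|+\delta/m,
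\]
where the last term accounts for all the inserted copies. There are at most $m$ such intervals, and no weight $a_k$ is used twice. The claim follows from Minkowski's inequality and \eqref{eq:h}.

\emph{Step 3: the gain.} Let $J_i$ be the time interval formed by the $h$ outer steps along $x_i$ and the copies following them, and let $\alpha_i$ be the total weight of these copies. Write $\xi_ix_i$ for the corresponding increment of $Y$. By superadditivity, $\E(W_r(g';J_i)^r|X,Y)$ is at least $\alpha_i(R-\delta)$. On $G$ it is also at least $\|x_i\|^r|\xi_i|^r$ by Jensen's inequality, because $\tau=m$ there and the copies have mean zero. Thus
\[
\E\bigl(W_r(g';J_i)^r\big|X,Y\bigr)\ge\alpha_i(R-\delta)+\one_G\bigl(\|x_i\|^r|\xi_i|^r-\alpha_iR\bigr)_+.
\]
The weights $\alpha_i$ and the event $G$ depend on $X$ only, while each $\xi_i$ is independent of $X$ and distributed as $\xi$. We sum over $i$ and use $\sum_i\alpha_i=1$, the subadditivity of the positive part, and \eqref{eq:h}:
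\[
\E W_r(g')^r\ge R-\delta+\P(G)\,\E(\kappa|\xi|^r-R)_+\ge R-\delta+\eta.
\]
Dividing $(f',g')$ by $1+2\delta$ gives $R(3\delta)\ge(1+2\delta)^{-r}(R-\delta+\eta)$. As $\delta\to0$ we obtain $R\ge R+\eta$, a contradiction.
\end{proof}

\section{$L^0$ to $L^0$ and Lorentz norm estimates}

We first remove the symmetry assumption from the discrete estimates. This is needed below, because sampling a conditionally symmetric process need not preserve conditional symmetry.

\begin{proposition}\label{prop:discrete}
Let $V$ be a UMD space, and let $r\in[1,\infty)$ satisfy \eqref{eq:cond}. Let $f$ and $g$ be discrete martingales in $L^r(\Omega;V)$. If $g$ is a transform of $f$ by deterministic signs, or if $g$ is tangent to $f$, then
\begin{equation}\label{eq:discrete}
\E W_r(g)^r\lesssim_{r,V}\E W_r(f)^r.
\end{equation}
If $r>2$, then moreover $\E W_r(f)^r\lesssim_{r,V}\sup_n\E\|f_n\|^r$.
\end{proposition}

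\begin{proof}
The case $r=1$ is trivial, so let $r>1$. By monotone convergence we may assume that there are finitely many differences $d_1,\dots,d_T$.

\emph{Transforms.} By approximation in $L^r$ we may assume that the probability space is finite. Enlarge it as follows. At time $n$ draw $2^m$ conditionally independent samples of the next atom of the filtration, and let the first sample be the actual one. Denote the corresponding values of the difference by $d_{n,1}=d_n,d_{n,2},\dots$, and put
\[
\bar d_{n,k}:=2^{-k}\sum_{i\le2^k}d_{n,i},\qquad d'_{n,k}:=\bar d_{n,k}-\bar d_{n,k+1}.
\]
Reveal $d'_{n,m-1},\dots,d'_{n,0}$ in this order, and reveal all the samples together with $d'_{n,0}$. Exchanging the first $2^k$ samples with the next $2^k$ changes the sign of $d'_{n,k}$ and preserves everything revealed earlier. Hence the $d'_{n,k}$ are the differences of a conditionally symmetric sequence $f'$, which we regard as a Rademacher martingale. Its $n$-th block adds up to $d_n-\bar d_{n,m}$. Let $g'$ be its transform with the sign $v_n$ on the $n$-th block.

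Since $V$ has type $p$ for some $p\in(1,r]$, we have $\|\bar d_{n,k}\|_{L^r}\lesssim2^{-k(1-1/p)}\|d_n\|_{L^r}$. Therefore $\E(\sum_k\|d'_{n,k}\|)^r\lesssim\E\|d_n\|^r$, and $\bar d_{n,m}\to0$ in $L^r$ as $m\to\infty$. For $r\le2$, Propositions \ref{prop:noncritical}(a) and \ref{prop:critical}, together with \eqref{eq:split} and $\sum_n\|d_n\|^r\le W_r(f)^r$, give
\[
\|W_r(g)\|_{L^r}\le\|W_r(g')\|_{L^r}+o(1)\lesssim\|W_r(f')\|_{L^r}+o(1)\lesssim\|W_r(f)\|_{L^r}+o(1).
\]
For $r>2$ we apply Proposition \ref{prop:noncritical}(b) to $f'$. By the $L^r$ version of \eqref{eq:UMD}, its Rademacher average satisfies $\|\rho\|_{L^r}\lesssim\|f_T\|_{L^r}+o(1)$. This proves the last assertion. Applying that assertion to $g$ and using the UMD property again gives \eqref{eq:discrete}.

\emph{Tangent martingales.} We use the standard reduction to transforms (see \cite{McC,HNVW1}). Suppose first that $d_n$ and the difference $e_n$ of $g$ are conditionally independent given $\mathcal F_{n-1}$. Then
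\[
\tfrac12(d_1+e_1),\ \tfrac12(d_1-e_1),\ \tfrac12(d_2+e_2),\ \tfrac12(d_2-e_2),\ \dots
\]
is a martingale difference sequence. It splits the steps of $f$, and its transform by alternating signs splits the steps of $g$. Since $\E\|e_n\|^r=\E\|d_n\|^r$, \eqref{eq:discrete} follows from \eqref{eq:split} and the first part. In general, construct on an extension a third tangent sequence whose $n$-th difference is conditionally independent of $\mathcal F_n$ given the past, and apply the special case twice.
\end{proof}

For a nonnegative random variable $X$ let $\|X\|_{p,q}$ be the Lorentz quasi-norm, i.e.\ the quasi-norm of $\lambda\mapsto\lambda\P(X>\lambda)^{1/p}$ in $L^q((0,\infty),\mathrm d\lambda/\lambda)$.

\begin{theorem}\label{thm:main}
Let $V$ be a UMD Banach space, $1\le r<\infty$, $0<p<\infty$ and $0<q\le\infty$. The following are equivalent, where $M$ and $N$ range over all $V$-valued tangent conditionally symmetric processes.
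\begin{enumerate}[\rm(i)]
\item $r\le2$ or $V$ has cotype $r$.
\item $\P(W_r(N)>t)\lesssim_{p,r,V}s^p/t^p+\P(W_r(M)>s)$ for all $s,t>0$.
\item $\|W_r(N)\|_{p,q}\lesssim_{p,q,r,V}\|W_r(M)\|_{p,q}$.
\item If $W_r(M)<\infty$ a.s., then $W_r(N)<\infty$ a.s.
\end{enumerate}
In this case there is $c=c(r,V)>0$ such that
\begin{equation}\label{eq:exp}
\P(W_r(N)>t)\le2e^{-ct/s}+3\P(W_r(M)>s),\qquad s,t>0.
\end{equation}
If {\rm(i)} fails, there is such a pair with $W_r(M)\le1$ and $W_r(N)=\infty$ a.s.
\end{theorem}

\begin{proof}
We show that each statement is equivalent to \eqref{eq:weak}.

\emph{\eqref{eq:weak} implies {\rm(i)--(iv)}.} Taking $\lambda=0$ in \eqref{eq:goodlambda} gives \eqref{eq:exp}, and hence (ii) and (iv). By \eqref{eq:exp}, $\E W_r(N)^r$ is bounded over the pairs with $W_r(M)\le1$, so (i) follows from Proposition \ref{prop:counter}. Another special case of \eqref{eq:goodlambda} is
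\[
\P(W_r(N)>2\lambda)\le2^{-k}\P(W_r(N)>\lambda)+3\P\bigl(k(2D+1)W_r(M)>\lambda\bigr).
\]
Raise this to the power $1/p$, multiply by $\lambda$, and take quasi-norms in $L^q((0,\Lambda),\mathrm d\lambda/\lambda)$, all of which are finite. For $k=k(p,q)$ large the first term on the right is absorbed by the left-hand side. Letting $\Lambda\to\infty$ gives (iii).

\emph{Each of {\rm(ii)--(iv)} implies \eqref{eq:weak}.} For (ii) take $s=1$, and for (iii) use Chebyshev's inequality. If \eqref{eq:weak} fails, then for each $j\ge1$ there is a pair on a bounded time interval with $W_r(M^j)\le2^{-j}$ and $\P(W_r(N^j)>j)>1/2$. Run independent copies of these pairs one after another. The resulting pair satisfies $W_r(M)\le1$, and $W_r(N)=\infty$ a.s.\ by the Borel--Cantelli lemma. So (iv) fails. This also proves the last assertion of the theorem.

\emph{{\rm(i)} implies \eqref{eq:weak}.} Let $W_r(M)\le1$ a.s. It suffices to show that $\E W_r(N)^r\lesssim1$. The jumps of $M$, and by tangency those of $N$, are bounded by $1$. Thus $M$ is a bounded martingale, which converges at infinity, and $N$ is a local martingale.

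Let $r>2$. By \eqref{eq:max}, $N$ is a martingale with $\E(N^*)^r\lesssim1$. It remains to apply the last assertion of Proposition \ref{prop:discrete} to $N$ sampled along finite sets that increase to a dense subset of $\mathbb R_+$.

Let $r\le2$, and fix $k\ge1$. Put $\tau_0:=0$, and let $\tau_1,\tau_2,\dots$ be the successive jump times of $M^{(k)}$, equal to $\infty$ when there are no more. Set $M_\infty:=M_{\infty-}$. For a bounded predictable scalar process $H$ the symmetry of $\nu^M$ gives
\[
\E H_{\tau_j}\Delta M_{\tau_j}\one_{\tau_j<\infty}=\E\int_{(\tau_{j-1},\tau_j]\times\{\|x\|\ge1/k\}}H_t\,x\,\nu^M(\mathrm dt,\mathrm dx)=0.
\]
Hence $\E(M_{\tau_j}|\mathcal F_{\tau_j-})=M_{\tau_j-}$. So $0,M_{\tau_1-},M_{\tau_1},M_{\tau_2-},M_{\tau_2},\dots$ is a martingale with respect to $\mathcal F_0,\mathcal F_{\tau_1-},\mathcal F_{\tau_1},\dots$, and its $r$-variation is at most $1$. Keeping only every second difference produces the path of $M^{(k)}$, and this operation is the average of two transforms by signs. By Proposition \ref{prop:discrete}, $\E W_r(M^{(k)})^r\lesssim1$.

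Now let $\tau_j$ denote the successive jump times of the pair $(M^{(k)},N^{(k)})$. For Borel sets $B\subset\{\|x\|\ge1/k\}$,
\[
\P\bigl(\tau_j<\infty,\ \Delta M^{(k)}_{\tau_j}\in B\,\big|\,\mathcal F_{\tau_{j-1}}\bigr)=\E\bigl(\nu^M((\tau_{j-1},\tau_j]\times B)\,\big|\,\mathcal F_{\tau_{j-1}}\bigr),
\]
and likewise for $N$. Thus $\Delta M^{(k)}_{\tau_j}\one_{\tau_j<\infty}$ and $\Delta N^{(k)}_{\tau_j}\one_{\tau_j<\infty}$ are bounded, tangent and conditionally symmetric differences. A second application of Proposition \ref{prop:discrete} gives $\E W_r(N^{(k)})^r\lesssim1$.

Let $k\to\infty$ along a subsequence for which $M^{(k)}$ and $N^{(k)}$ converge locally uniformly a.s. Lower semicontinuity and Fatou's lemma yield
\[
\E W_r(M-M^c)^r+\E W_r(N-N^c)^r\lesssim1.
\]
In particular $W_2(M^c)\le W_r(M^c)<\infty$ a.s. Each $\langle M^c,x^*\rangle$ is a time-changed Brownian motion, and Brownian paths have infinite strong $2$-variation on every nondegenerate interval (see \cite{Tay}). Therefore $M^c=0$. By tangency $N^c=0$, and the proof is complete.
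\end{proof}

For $1<q<\infty$ an infinite-dimensional $L^q$ space is UMD, and it has cotype $r$ exactly when $r\ge\max\{q,2\}$. This gives the following.

\begin{corollary}
Let $V$ be an infinite-dimensional $L^q$ space, $1<q<\infty$, and let $1\le r<\infty$. Then \eqref{eq:tail} holds for all $V$-valued tangent conditionally symmetric processes unless $2<r<q$, in which case it fails.
\end{corollary}

Since \eqref{eq:BY} characterizes the UMD property \cite[Theorem 4]{BY}, we also obtain a statement about arbitrary Banach spaces.

\begin{corollary}
Let $V$ be a Banach space, $2<r<\infty$ and $0<p<\infty$. Then $V$ is a UMD space of cotype $r$ if and only if both \eqref{eq:BY} and \eqref{eq:tail} hold for all $V$-valued tangent conditionally symmetric processes.
\end{corollary}

\begin{remark}
The UMD property is an assumption in Theorem \ref{thm:main}. For $r<2$ it is not necessary for \eqref{eq:discrete}, which by \cite{PX} holds in every space of martingale type greater than $r$. We have not determined whether \eqref{eq:tail} for a single $r\in[2,\infty)$ implies the UMD property.
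\end{remark}

\end{document}
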